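\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of the Stability Conditions for Aloha Networks with Two Transmitter-Receiver Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two buffered Aloha transmitters interfere, the service of each queue depends on whether the other is empty. For two transmitter-receiver pairs with capture receivers, Yang and Dai used a fixed-point model to determine which transmission probabilities keep both queues unsaturated, and for which input rates such probabilities exist. Their argument follows the trajectories of an iteration, and the classical approach to two queues constructs auxiliary dominant systems.

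This paper reduces the question to the sign of one quadratic at one point. Sufficiency follows from a weighted sum and the difference of the two throughputs, and necessity from one test vector. We obtain both two-pair theorems of Yang and Dai, with a correction at transmission probability one, and their two theorems for symmetric networks under the same large-network approximation. The sufficiency argument uses no independence between the queues. Together with a second-moment argument, it shows that the two-pair criterion is exact, boundary included, for the actual queues when they start empty and have i.i.d.\ arrivals of finite variance.
\end{abstract}

\section{Introduction}\label{sec:intro}

In slotted Aloha, a transmitter with a waiting packet sends it with a fixed probability. A small probability starves its own queue, and a large one harms its neighbors. Two questions follow: which transmission probabilities stabilize given input rates, and which input rates can be stabilized at all?

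Yang and Dai \cite{YD} studied these questions for networks with several capture receivers, building on \cite{Dai}. General topologies are treated numerically there. The principal explicit result, \cite[Theorem 1]{YD}, gives the stabilizing transmission probabilities of two arbitrary transmitter-receiver (T-R) pairs, and \cite[Theorem 3]{YD} gives the corresponding input rates. Theorems 2 and 4 of \cite{YD} are the analogues for $K$ symmetric pairs. Our aim is a simpler proof of these results. We begin with the existing approaches.

\subsection{Fixed-Point Analysis}

In \cite{YD}, the queues are treated as independent, which gives fixed-point equations for the success probabilities of head-of-line (HOL) packets. For two pairs, the unsaturated equations are solved, and their two roots are classified by a derivative test. One lemma describes the trajectories that reach the attracting root. A second translates this into conditions on the transmission probabilities, by bounding the iterates at all times. A condition on the service rates is then added.

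\subsection{Stability Analysis of Two Interacting Queues}

The stability region of two queues on a collision channel is due to Tsybakov and Mikhailov \cite{TM}. The simplest derivation known to us is that of Rao and Ephremides \cite{RE}, later used for multipacket reception \cite{NMT} and for the two-user interference channel \cite{PKE}. It constructs two dominant systems, in each of which one transmitter sends dummy packets. Loynes' criterion \cite{Loynes} is applied twice in each system, the two regions are united, and an indistinguishability argument gives the converse. Kompalli and Mazumdar \cite{KM} obtained the sufficient conditions by applying a multidimensional drift criterion to a dominant system. Bordenave, McDonald and Proutiere \cite{BMP} noted that the independence approximation gives the correct region for two users. We therefore claim no novelty for the region itself.

\subsection{Our Contributions}

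After a rescaling, Transmitter $i$ has a transmission probability $y_i$ and an input rate $s_i$. We show that both queues are unsaturated exactly when
\begin{equation}\label{eq:criterion}
(s_1+m)(s_2+m)<m,\qquad m=\min_i\,(y_i-s_i).
\end{equation}
Sufficiency takes two linear relations between the throughputs (Lemma \ref{lem:main}). Necessity takes the single test vector $(s_1+m,s_2+m)$. Neither direction solves an equation, classifies a fixed point, builds an auxiliary queueing system, or distinguishes convex from nonconvex regions. The formulas of \cite{YD} are obtained by writing \eqref{eq:criterion} in terms of the roots of the quadratic.

Lemma \ref{lem:main} allows arbitrary dependence between the queues. This lets us also prove \eqref{eq:criterion} for the actual queues, started empty, with i.i.d.\ arrivals of finite variance. That extension takes longer, and it is not needed for the four theorems of \cite{YD}.

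Several ingredients have precedents. The quadratic in \eqref{eq:criterion} is \cite[Eq. (18)]{YD} with denominators cleared, and a related polynomial test appears in \cite{XWW}. Our weighted sum is the linear form that defines the classical boundary lines \cite{TM,RE,KM}. Inferring the stability of one queue from that of another is the idea behind the stability ranks of Luo and Ephremides \cite{LE}, who order the queues by a ratio where we use a difference. Monotonicity of the approximate model is exploited in \cite{BMP}. For the actual queues we use Loynes' backward construction \cite{Loynes} and a quadratic test function. Such functions are standard for walks in a quadrant \cite{FMM}, and a relation of the same kind underlies the delay formula of Sidi and Segall \cite{SS}.

Section \ref{sec:model} describes the model, and Section \ref{sec:steady} introduces the rescaling. Sections \ref{sec:control} and \ref{sec:rates} state the four theorems, numbered as in \cite{YD}. Section \ref{sec:exact} treats the actual queues, and Section \ref{sec:conclusion} concludes. Throughout, $\{i,j\}=\{1,2\}$, and vectors are compared componentwise.

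\section{System Model}\label{sec:model}

Transmitter $i$ has an infinite buffer with input rate $\lambda_i>0$. In each slot in which the buffer is nonempty, it sends its HOL packet to Receiver $i$ with probability $q_i\in(0,1]$. The packet leaves if its signal-to-interference-plus-noise ratio is at least $\theta_i>0$. All links have Rayleigh fading, and $\rho_{k,l}\in(0,\infty)$ is the mean signal-to-noise ratio of Transmitter $k$ at Receiver $l$. Transmission decisions and fading coefficients are mutually independent and are drawn afresh in each slot. Put
\begin{equation*}
a_i=e^{-\theta_i/\rho_{i,i}},\qquad b_i=\frac{\theta_j}{\theta_j+\rho_{j,j}/\rho_{i,j}},
\end{equation*}
so that $a_i,b_i\in(0,1)$. The power gains are exponential. Hence a packet of Transmitter $i$ succeeds with probability $a_i$ if Transmitter $j$ is silent, and with probability $a_i/(1+\theta_i\rho_{j,i}/\rho_{i,i})=a_i(1-b_j)$ otherwise.

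\subsection{Transmission Control}

The model of \cite[Eq. (9)]{YD} determines the success probabilities $\bm p=(p_1,p_2)$, $p_i>0$, from
\begin{equation}\label{eq:fp}
p_i=a_i\bigl(1-b_j\min(\lambda_j/p_j,\,q_j)\bigr).
\end{equation}
The service rate of Transmitter $i$ is $\mu_i=q_ip_i$. It is \emph{unsaturated} if $\lambda_i<\mu_i$, and \emph{saturated} otherwise.

Equation \eqref{eq:fp} may have several solutions, and \cite{YD} selects the worst. Its Algorithm 1 tries the saturated states first, and its Appendix A requires convergence to the unsaturated solution even when both queues start busy. Accordingly, the \emph{all-unsaturated region} $S_{UU}$ is the set of $\bm q\in(0,1]^2$ for which both transmitters are unsaturated at every solution of \eqref{eq:fp}. Theorem \ref{thm:1} also shows that the definition by convergence gives the same set.

\subsection{Stability Region of Input Rates}

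The \emph{stability region} $S_Q$ is the set of positive input rates for which the all-unsaturated region is nonempty.

\section{Scaled Rates and Steady-State Points}\label{sec:steady}

\subsection{Scaled Rates}

Define
\begin{equation*}
y_i=b_iq_i,\quad s_i=\frac{b_i\lambda_i}{a_i},\quad r_i=\frac{1-y_i}{y_i},\quad m_i=y_i-s_i.
\end{equation*}
We label the pairs so that $m=m_1\le m_2$, and let
\begin{equation*}
P(z)=(s_1+z)(s_2+z)-z.
\end{equation*}
Thus \eqref{eq:criterion} reads $P(m)<0$.

In these units, transmitters that attempt at rates $v_1,v_2$ obtain the throughputs $v_i(1-v_j)$. When Transmitter $i$ is busy, a weighted sum of the throughputs does not depend on the other transmitter:
\begin{equation}\label{eq:sum}
r_iv_i(1-v_j)+v_j(1-v_i)=1-y_i\quad\text{if }v_i=y_i.
\end{equation}
The same weighted sum of the input rates exceeds this constant by
\begin{equation}\label{eq:delta}
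\delta_i:=r_is_i+s_j-(1-y_i)=P(m_i)/y_i,
\end{equation}
since $P(m_i)=y_i(s_j+y_i-s_i)-y_i+s_i$.

\subsection{Steady-State Points}

The substitution $p_i=a_i(1-u_j)$ turns \eqref{eq:fp} into
\begin{equation*}
\bm u=T(\bm u),\qquad T_i(\bm u)=\min\Bigl(y_i,\frac{s_i}{1-u_j}\Bigr).
\end{equation*}
At a fixed point, Transmitter $i$ is unsaturated exactly when $u_i<y_i$. The map $T$ is continuous and nondecreasing on $\{\bm u\le\bm y\}$, with values in $[\bm 0,\bm y]$. Its iterates from $\bm 0$ therefore increase to a fixed point, and its iterates from the all-busy state $\bm y$ decrease to a fixed point.

Since $P(z)=z^2-(1-s_1-s_2)z+s_1s_2$, it has two positive roots $c_S<c_L$ exactly when
\begin{equation}\label{eq:sqrt}
\sqrt{s_1}+\sqrt{s_2}<1.
\end{equation}
In that case we set, as in \cite[Eq. (22)]{YD},
\begin{equation*}
p_{i,L}=a_i(s_i+c_L),\qquad p_{i,S}=a_i(s_i+c_S).
\end{equation*}
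From $(s_i+c_S)(s_i+c_L)=P(-s_i)=s_i$ we get
\begin{equation}\label{eq:dict}
\frac{b_i\lambda_i}{p_{i,L}}=s_i+c_S,\qquad \frac{b_i\lambda_i}{p_{i,S}}=s_i+c_L.
\end{equation}

\section{Transmission Control for Achieving Stability}\label{sec:control}

\subsection{Two T-R Pairs}

\begin{theorem}\label{thm:1}
In the model \eqref{eq:fp}, the following are equivalent for $\bm q\in(0,1]^2$:
\begin{enumerate}
\item[(a)] $\bm q\in S_{UU}$;
\item[(b)] $P(m)<0$;
\item[(c)] \eqref{eq:sqrt} holds, $q_i>\lambda_i/p_{i,L}$ for both $i$, and $q_i<\lambda_i/p_{i,S}$ for at least one $i$.
\end{enumerate}
If they hold, the iteration of \eqref{eq:fp} converges to $\bm p_L$ from every positive starting point. If they fail, one transmitter remains saturated throughout the iteration started with both queues busy.
\end{theorem}
\begin{proof}
See Appendix \ref{app:1}.
\end{proof}

\begin{remark}\label{rem:endpoint}
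Condition (c) is the region of \cite[Theorem 1]{YD}, except that the upper bound is printed there as $q_i<\min(\lambda_i/p_{i,S},1)$. The two agree on $(0,1)^2$. The printed form always excludes $\bm q=(1,1)$, although this point is all-unsaturated whenever $\lambda_i<a_i(1-b_j)$ for both $i$. The argument in \cite[Appendix A]{YD} arrives at (c), which is evidently the intended statement.
\end{remark}

For the network of \cite[Fig. 4(a)]{YD} with $\bm\lambda=(0.2,0.27)$, we have $b_1\approx b_2\approx0.671$ and $\bm s\approx(0.252,0.237)$. Condition (b) becomes approximately $0.182<m<0.328$. This gives the lower corner $(0.65,0.63)$ reported there, and the minimum in the definition of $m$ explains why the region is L-shaped.

\subsection{$K$ Symmetric T-R Pairs}

Let $K\ge2$ pairs share the parameters $\lambda,q,\theta$, and let every link have mean signal-to-noise ratio $\rho$. Put $a=e^{-\theta/\rho}$ and $\gamma=K\theta/(\theta+1)$. The results of \cite{YD} for this case concern the large-$K$ approximation in \cite[Eqs. (23), (24)]{YD}, namely
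\begin{equation}\label{eq:sym}
p=a\exp\bigl(-\gamma\min(\lambda/p,\,q)\bigr).
\end{equation}
Let $S_{U^K}$ be the set of $q\in(0,1]$ for which every solution satisfies $\lambda<qp$. Write $\mathbb W_0,\mathbb W_{-1}$ for the real branches of the Lambert function.

\begin{theorem}\label{thm:2}
In the approximate model \eqref{eq:sym}, $q\in(0,1]$ belongs to $S_{U^K}$ if and only if $\lambda<aqe^{-\gamma q}$. Equivalently, $\lambda<a/(e\gamma)$ and
\begin{equation*}
-\frac{\mathbb W_0(-\gamma\lambda/a)}{\gamma}<q<-\frac{\mathbb W_{-1}(-\gamma\lambda/a)}{\gamma}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:2}.
\end{proof}

The correction in Remark \ref{rem:endpoint} applies here as well, at $q=1$.

\section{Maximum Input Rates for Achieving Stability}\label{sec:rates}

\subsection{Two T-R Pairs}

The transmission probabilities enter \eqref{eq:criterion} only through $m$. The union over $\bm q$ is therefore a question about one interval.

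\begin{theorem}\label{thm:3}
In the model \eqref{eq:fp}, $\bm\lambda\in S_Q$ if and only if $\sqrt{b_1\lambda_1/a_1}+\sqrt{b_2\lambda_2/a_2}<1$ and, for each $i$,
\begin{equation}\label{eq:region}
\tfrac{(1-b_i)\lambda_i}{a_i}+\tfrac{b_j\lambda_j}{a_j}<1-b_i
\quad\text{or}\quad
\tfrac{(2-b_i)\lambda_i}{a_i}+\tfrac{b_j\lambda_j}{a_j}<1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:3}.
\end{proof}

\subsection{$K$ Symmetric T-R Pairs}

\begin{theorem}\label{thm:4}
In the approximate model \eqref{eq:sym}, $S_Q=(0,\lambda^u)$, where
\begin{equation*}
\lambda^u=\begin{cases}
\frac{\theta+1}{K\theta}\exp\bigl(-1-\frac{\theta}{\rho}\bigr)&\text{if }\theta\ge\frac1{K-1},\\[2pt]
\exp\bigl(-\frac{K\theta}{\theta+1}-\frac{\theta}{\rho}\bigr)&\text{otherwise.}
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:2}.
\end{proof}

\section{Verification for the Actual Queues}\label{sec:exact}

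The independence behind \eqref{eq:fp} is a modeling assumption, whose predictions are checked by simulation in \cite{YD}. For two pairs, the resulting regions can be proved exact. Call the network \emph{stable} if each queue length converges in distribution to a finite random variable, as in \cite[Eq. (2)]{YD}.

\begin{theorem}\label{thm:5}
Consider two T-R pairs with initially empty queues. Suppose that the vectors of packet arrivals are i.i.d.\ over slots, have mean $\bm\lambda$ and finite variances, and are independent of the transmission decisions and the fading. Then the network is stable if and only if $P(m)<0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:5}.
\end{proof}

The two arrivals within a slot may be dependent, and finite variance is used only for necessity. Under these assumptions, Theorems \ref{thm:1} and \ref{thm:3} give exactly the stabilizing transmission probabilities and the stabilizable input rates. We make no such claim for Theorems \ref{thm:2} and \ref{thm:4}, which concern an approximation.

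\section{Conclusion}\label{sec:conclusion}

For two T-R pairs, the all-unsaturated region is described by the single inequality \eqref{eq:criterion}. A weighted sum of the throughputs shows that the queue with the smaller margin $y_i-s_i$ is unsaturated, and their difference passes this on to the other queue. Both steps are linear in the throughputs, so they apply unchanged to the fixed-point model and to the actual queues. They rely on both transmitters losing the same scaled amount $v_1v_2$ to interference, a feature that does not extend in general to three or more pairs.

\appendices

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

Only constant $v_1,v_2$ are needed in this appendix. The random case has the same proof and is used in Appendix \ref{app:5}.

\begin{lemma}\label{lem:main}
Let $v_i\in[0,y_i]$ be random variables, not necessarily independent, and put $d_i=\E[v_i(1-v_j)]$. Suppose that for each $i$ we have $d_i\le s_i$, with equality if $\E v_i<y_i$. If $P(m)<0$, then $\E v_i<y_i$ for both $i$.
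\end{lemma}
\begin{proof}
If $\E v_1=y_1$, then $v_1=y_1$ almost surely, and \eqref{eq:sum} gives $1-y_1=r_1d_1+d_2\le r_1s_1+s_2$. By \eqref{eq:delta}, this contradicts $P(m)<0$. Hence $\E v_1<y_1$ and $d_1=s_1$, and so
\[
\E v_2=\E v_1+d_2-d_1<y_1+s_2-s_1\le y_2.\qedhere
\]
\end{proof}

\emph{(b) implies (a).} Every fixed point of $T$ satisfies $u_i(1-u_j)\le s_i$, with equality if $u_i<y_i$. Apply Lemma \ref{lem:main} with $\bm v=\bm u$.

\emph{(a) implies (b).} Suppose $P(m)\ge0$. The vector $\bm u^0=(s_1+m,s_2+m)\le\bm y$ satisfies
\[
u^0_i(1-u^0_j)=s_i-P(m)\le s_i,
\]
so $\bm u^0\le T(\bm u^0)$. By monotonicity, all iterates from $\bm y$, and their limiting fixed point, are at least $\bm u^0$. Since $u_1^0=y_1$, Transmitter 1 is saturated at all of them.

\emph{(b) is equivalent to (c).} If $P(m)<0$, then \eqref{eq:delta} gives $r_1s_1<r_1y_1$, so $m>0$. The roots of $P$ lie on either side of $m$ and have a positive product, so \eqref{eq:sqrt} holds. Under \eqref{eq:sqrt}, (b) says $c_S<m<c_L$. This means that $y_i>s_i+c_S$ for both $i$ and $y_i<s_i+c_L$ for some $i$, which is (c) by \eqref{eq:dict}.

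\emph{Convergence.} Under (a) and (b), a fixed point has $u_i=s_i+z<y_i$ with $z=u_1u_2$. Thus $P(z)=0$ and $z<m$, which forces $z=c_S$. The fixed point is therefore unique, with $p_i=a_i(1-s_j-c_S)=p_{i,L}$. Every iteration enters $[\bm 0,\bm y]$ after one step and is then squeezed between the iterates from $\bm 0$ and from $\bm y$, so it converges to this point. \hfill$\square$

\section{Proof of Theorems \ref{thm:2} and \ref{thm:4}}\label{app:2}

The only candidate for a saturated solution of \eqref{eq:sym} is $p=ae^{-\gamma q}$, and it is one exactly when $aqe^{-\gamma q}\le\lambda$. The function $x\mapsto axe^{-\gamma x}$ increases from zero to $a/(e\gamma)$ on $[0,1/\gamma]$ and then decreases to zero. For $\lambda<a/(e\gamma)$, it equals $\lambda$ at the two points $-\mathbb W_k(-\gamma\lambda/a)/\gamma$, $k=0,-1$. This proves Theorem \ref{thm:2}.

The maximum of this function on $(0,1]$ is $a/(e\gamma)$ if $\gamma\ge1$, that is, if $\theta\ge1/(K-1)$. Otherwise it is $ae^{-\gamma}$. This proves Theorem \ref{thm:4}. \hfill$\square$

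\section{Proof of Theorem \ref{thm:3}}\label{app:3}

We always have $m\le\min_i(b_i-s_i)$, and every positive value up to this bound is attained by $q_i=(s_i+m)/b_i$. By Theorem \ref{thm:1}, $S_{UU}$ is nonempty exactly when \eqref{eq:sqrt} holds and $s_i+c_S<b_i$ for both $i$. By \eqref{eq:dict}, the last inequality is $\lambda_i<p_{i,L}$, that is,
\[
t_i:=(1-b_i)\lambda_i/a_i<c_L.
\]
A number is below $c_L$ exactly when it lies between the roots of $P$ or below their midpoint. The condition is thus $P(t_i)<0$ or $2t_i<1-s_1-s_2$. Since $P(t_i)=(\lambda_i/a_i)(t_i+s_j-1+b_i)$, these are the two alternatives in \eqref{eq:region}. \hfill$\square$

\section{Proof of Theorem \ref{thm:5}}\label{app:5}

Give each packet of Transmitter $i$ the weight $\kappa_i=b_i/a_i>y_i$. The weighted queue lengths, arrivals and departures satisfy
\[
\bm X(n+1)=\bm X(n)-\bm D(n)+\bm A(n),\qquad \bm D(n)\le\bm X(n).
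\]
Here $\E A_i=s_i$ and $\E[D_i\mid\bm X]=v_i(1-v_j)$, where $v_i=y_i\mathbf 1\{X_i>0\}$.

\emph{The limit.} For fixed arrivals, decisions and fading in a slot, the update is nondecreasing in $\bm X$. To see this, compare two ordered states. A strictly shorter queue cannot overtake, since at most one packet leaves the longer one. A queue of equal length meets no more interference in the smaller state.

Following \cite{Loynes}, let $\bm Z(n)$ be the state at time $0$ of the system started empty at time $-n$. It has the law of $\bm X(n)$ and increases to a limit $\bm Z\in[0,\infty]^2$. Stability means that $\bm Z$ is almost surely finite. No finite set of slots affects the event $\{Z_i=\infty\}$, so by Kolmogorov's zero-one law it has probability $0$ or $1$.

Evaluate $v_1,v_2$ at $\bm Z$ and put $d_i=\E[v_i(1-v_j)]$. Then $\E D_i(n)\to d_i$ by bounded convergence, and hence
\[
s_i-d_i=\lim_{n\to\infty}\E X_i(n)/n\ge0.
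\]
If $Z_i$ is finite, this limit is zero. Indeed, $X_i(n)/n$ then tends to zero in probability, and it is bounded by the averages of the arrivals, which are uniformly integrable.

\emph{Sufficiency.} If $\E v_i<y_i$, then $\Pr\{Z_i=0\}>0$, so $Z_i$ is almost surely finite and $d_i=s_i$. Lemma \ref{lem:main} therefore applies. When $P(m)<0$, it gives $\E v_i<y_i$ for both $i$, so $\bm Z$ is finite.

\emph{Necessity.} Suppose that $\bm Z$ is finite and $P(m)\ge0$, so that $\delta_1\ge0$. Since $\bm Z(n)=\bm Z$ eventually, the law of $\bm Z$ is stationary. Let $\bm X$ and $\bm X'=\bm X+\bm\xi$ be consecutive states with this law, where $\bm\xi=\bm A-\bm D$. Then $\bm A$ is independent of $(\bm X,\bm D)$, and $\E\bm D=\E\bm A=\bm s$.

We first show that $\delta_2\ge0$. As $\kappa_1\lambda_1=d_1\le y_1<\kappa_1$, we have $\Pr\{A_1=0\}>0$. Queue 1 can thus shrink from any state in which it is nonempty, and stationarity forces $\Pr\{X_1=0\}>0$. By \eqref{eq:sum}, $\E[r_1D_1+D_2\mid\bm X]$ equals $1-y_1$ on $\{X_1>0\}$. It is at most $y_2$ on $\{X_1=0\}$, and its mean is $1-y_1+\delta_1$. Hence $y_2\ge1-y_1$, and
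\[
P(m_2)-P(m_1)=(m_2-m_1)(y_1+y_2-1)\ge0.
\]
So $\delta_2\ge0$ by \eqref{eq:delta}.

Next, consider the symmetric bilinear form
\[
B(\bm x,\bm x')=\textstyle\sum_ix_i(r_ix_i'+x_j').
\]
Put $V=B(\bm X,\bm X)$ and $V'=B(\bm X',\bm X')$, so that $V'-V=2B(\bm X,\bm\xi)+B(\bm\xi,\bm\xi)$. By \eqref{eq:sum} and \eqref{eq:delta},
\begin{equation}\label{eq:first}
\E[B(\bm X,\bm\xi)\mid\bm X]=\textstyle\sum_i\delta_iX_i\ge\sum_i\delta_iD_i.
\end{equation}
Each $A_i$ is a nonnegative multiple of $\kappa_i$ by an integer, so $B(\bm A,\bm A)\ge\sum_ir_i\kappa_iA_i$. The same holds for $\bm D$. Using the independence of $\bm A$ and $\bm D$, and then $r_i\kappa_i>1-y_i$, we obtain
\begin{equation}\label{eq:second}
\E B(\bm\xi,\bm\xi)\ge2\textstyle\sum_is_i(r_i\kappa_i-r_is_i-s_j)>-2\sum_i\delta_is_i.
\end{equation}
Thus $V$ has a positive mean drift. Since $\E V$ may be infinite, we truncate to reach a contradiction with stationarity.

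Let $w_n=n^2/(n+V)^2$. As $V\ge\min_i r_i\,|\bm X|^2$, the vector $w_n\bm X$ is bounded for each $n$. Then \eqref{eq:first}, \eqref{eq:second} and dominated convergence give
\begin{equation}\label{eq:positive}
\liminf_{n\to\infty}\E[w_n(V'-V)]\ge2\textstyle\sum_i\delta_is_i+\E B(\bm\xi,\bm\xi)>0.
\end{equation}
On the other hand,
\[
w_n(V'-V)=\frac{nV'}{n+V'}-\frac{nV}{n+V}+R_n,
\]
where
\[
0\le R_n=\frac{n^2(V'-V)^2}{(n+V)^2(n+V')}\le\frac{(V'-V)^2}{n+V+V'}.
\]
The first two fractions are bounded and have the same mean. Moreover, $(V'-V)^2=B(\bm X+\bm X',\bm\xi)^2\le C(V+V')|\bm\xi|^2$ for a constant $C$. So $R_n\le C|\bm\xi|^2$, which is integrable, and $R_n\to0$ pointwise. Therefore $\E[w_n(V'-V)]=\E R_n\to0$, contradicting \eqref{eq:positive}. \hfill$\square$

\begin{thebibliography}{13}

\bibitem{YD} Y. Yang and L. Dai, ``Achieving stability for Aloha networks with multiple receivers,'' arXiv:2406.02186, Jun. 2024.

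\bibitem{Dai} L. Dai, ``A theoretical framework for random access: Stability regions and transmission control,'' \emph{IEEE/ACM Trans. Netw.}, vol. 30, no. 5, pp. 2173--2200, 2022.

\bibitem{TM} B. S. Tsybakov and V. A. Mikhailov, ``Ergodicity of a slotted ALOHA system,'' \emph{Probl. Inf. Transm.}, vol. 15, no. 4, 1979.

\bibitem{RE} R. R. Rao and A. Ephremides, ``On the stability of interacting queues in a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, no. 5, pp. 918--930, 1988.

\bibitem{NMT} V. Naware, G. Mergen, and L. Tong, ``Stability and delay of finite-user slotted ALOHA with multipacket reception,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 7, pp. 2636--2656, 2005.

\bibitem{PKE} N. Pappas, M. Kountouris, and A. Ephremides, ``The stability region of the two-user interference channel,'' arXiv:1309.1333, 2013.

\bibitem{Loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, no. 3, pp. 497--520, 1962.

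\bibitem{KM} S. C. Kompalli and R. R. Mazumdar, ``On a generalized Foster-Lyapunov type criterion for the stability of multidimensional Markov chains with applications to the slotted-Aloha protocol with finite number of queues,'' arXiv:0906.0958, 2009.

\bibitem{BMP} C. Bordenave, D. McDonald, and A. Proutiere, ``Asymptotic stability region of slotted-Aloha,'' arXiv:0809.5023, 2008.

\bibitem{XWW} N. Xie, J. M. Walsh, and S. Weber, ``Properties of an Aloha-like stability region,'' arXiv:1408.3469, 2014.

\bibitem{LE} W. Luo and A. Ephremides, ``Stability of $N$ interacting queues in random-access systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 5, 1999.

\bibitem{FMM} G. Fayolle, V. A. Malyshev, and M. V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge Univ. Press, 1995.

\bibitem{SS} M. Sidi and A. Segall, ``Two interfering queues in packet-radio networks,'' \emph{IEEE Trans. Commun.}, vol. 31, no. 1, 1983.

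\end{thebibliography}
\end{document}
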